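# Stratified Counterpossible Logic with Further Strata: Limits of Decidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wen proved that their counterpossible logic $\mathbf{SCP1}$ has the finite model property and is decidable, and suggested extending it to other modalities. We add finitely many modalities of types KT, KTB, S4 and S5. Each constrains the conditional as metaphysical necessity does, and no order among them is postulated. With three modalities of type S4 and one of type KTB, the logic is undecidable and lacks the finite model property, already for formulas without conditionals. If either of these two types is absent, both properties survive, however many modalities are added. They also survive for every combination of types if the selection function may be empty, or if a linear order of the modalities is fixed in advance.

## 1 Introduction

A supposition leaves much of the background in place.

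1. If I had skipped breakfast, gold would still have had atomic number 79.
2. If Oswald did not shoot Kennedy, someone else did.

The first antecedent is metaphysically possible, and a metaphysical necessity survives it. The second, from Adams's familiar example, is compatible with what the speaker knows, and the knowledge that Kennedy was shot survives it. In both cases, an antecedent that is possible in some sense is evaluated at worlds that are possible in that sense. Versions of this principle appear in Nolan's Strangeness of Impossibility Condition [11] and in Stalnaker's account of indicatives [14].

Huang and Wen [8] impose the principle on two S5 modalities, metaphysical and logical. Their system $\mathbf{SCP1}$ also requires every antecedent to select at least one world. They prove completeness, the finite model property and decidability, and propose applying the framework elsewhere, in particular to epistemic logic.

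This paper asks how far their theorems extend. We study the systems $\mathbf{SCP1}[A]$, where $A$ is a finite set of modalities, or *strata*, of types KT, KTB, S4 or S5. Completeness always extends. Decidability behaves as follows.

- If $A$ has three strata of type S4 and one of type KTB, then $\mathbf{SCP1}[A]$ is undecidable and lacks the finite model property (Theorem 3.13).
- If $A$ has no stratum of type KTB, or none of type S4, then it has the finite model property and is decidable (Theorem 4.6).
- For every $A$, both properties hold if non-emptiness is dropped or the strata are placed in a fixed chain (Theorem 4.2).

This determines which sets of types can be used without restriction. It leaves open the systems with a KTB stratum and just one or two S4 strata.

The starting point is that non-emptiness forces the strata to be nested at each world. That argument is essentially Lange's proof that counterfactually stable sets are nested [9]. The resulting frame condition is Gargov's *local agreement* [4], for which Demri [2] proved the finite model property and decidability in the case of equivalence relations. We go beyond equivalence relations in both directions. Our positive result combines a selection of maximal points, in the spirit of Fine [3], with Higman's lemma [6].

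Closing the squares of a grid by transitivity is a known technique. The closest result is that of Pratt-Hartmann and Tendera [12]: two-variable fluted logic with three transitive relations is undecidable. Their language has Boolean combinations of relations. Ours does not, and it remains decidable with any number of transitive strata alone. Michaliszyn [10] obtains undecidable multimodal logics from frame conditions designed to produce grids. Here the condition is dictated by the conditional, and the grid must itself satisfy it.

## 2 Philosophical Motivation

Beyond the two modalities of $\mathbf{SCP1}$, three new features arise.

**Transitive strata:** Knowledge in Hintikka's sense [7] is positively but not negatively introspective. Its logic is S4.

**Symmetric strata:** Indiscriminability within a fixed margin for error is symmetric but not transitive. Its logic is KTB [15].

**Variable order:** Metaphysical possibility always implies logical possibility. No such law says which of two agents knows more.

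Even without such a law, the conditional compares the agents.

**Example 2.1.** Suppose Ann has excluded $\beta$ but not $\alpha$, while Bob has excluded $\alpha$ but not $\beta$. Then $\alpha\vee\beta$ is possible for both. A conditional that respects the knowledge of both must select only worlds where $\alpha$ and $\beta$ are false. It therefore selects nothing.

Non-emptiness rules this situation out. At each world one agent must know whatever the other knows, although which one may vary. We will use this variation to carry out computations.

## 3 The Systems $\mathbf{SCP1}[A]$

### 3.1 Semantics

**Definition 3.1** (Formal Language). A *signature* is a finite set $A$ of strata, including a stratum $L$ of type S5. Each stratum has exactly one of the types KT, KTB, S4, S5. Over a countably infinite set of atoms, the language $\mathscr L$ is given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid\Box_i\varphi\mid(\varphi>\varphi)\qquad(i\in A).$$
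The other connectives and $\Diamond_i$ are the usual abbreviations.

**Definition 3.2** (Frames). A *frame* is a non-empty set $N$ with reflexive relations $R_i$ for $i\in A$, where $R_L=N\times N$. The relation $R_i$ is symmetric if $i$ has type KTB or S5, and transitive if $i$ has type S4 or S5.

Write $i\le_w j$ for $R_i(w)\subseteq R_j(w)$. The frame is *nested* if $i\le_w j$ or $j\le_w i$ for all $w,i,j$.

**Definition 3.3** (Models). A *model* $\mathfrak M$ consists of a frame, a set $W\supseteq N$, a selection function $f:N\times\mathscr L\to\mathcal P(W)$ and a valuation $V:\mathscr L\to\mathcal P(W)$. Worlds in $N$ are *normal*, and the others are *anti-logical*. Let $[\varphi]$ be the set of worlds where $\varphi$ is true.

At an anti-logical world, $w\Vdash\varphi$ iff $w\in V(\varphi)$. At a normal world, atoms are read from $V$, the Boolean connectives are classical, and
$$w\Vdash\Box_i\varphi\iff R_i(w)\subseteq[\varphi],\qquad w\Vdash\varphi>\psi\iff f(w,\varphi)\subseteq[\psi].$$
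For all $w\in N$, $\varphi\in\mathscr L$ and $i\in A$ we require:

- **(id)** $f(w,\varphi)\subseteq[\varphi]$;
- **(soc)** if $R_i(w)\cap[\varphi]\neq\varnothing$, then $f(w,\varphi)\subseteq R_i(w)$;
- **(ne)** $f(w,\varphi)\ne\varnothing$.

Consequence and satisfiability refer to normal worlds. A model is *finite* if $W$ is finite, and *nested* if its frame is. For $A=\{M,L\}$ with $M$ of type S5, this is the semantics of $\mathbf{SCP1}$. The two instances of (soc) are the constraints (soc-m) and (sic) of [8].

Let $\Sigma$ be finite and closed under subformulas. A *$\Sigma$-model* is defined like a model, except that $V$ is given only on $\Sigma$, and $f$ is given and constrained only on antecedents of conditionals in $\Sigma$. Finite $\Sigma$-models can be effectively enumerated and checked.

**Lemma 3.4** (Extension). *Every $\Sigma$-model on a nested frame extends to a model on that frame, with one new world and unchanged truth values for $\Sigma$ at the old worlds. If (ne) is omitted, the frame need not be nested.*

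*Proof.* Add an anti-logical world $o$ that verifies every formula, and put $V(\varphi)=\{o\}$ for $\varphi\notin\Sigma$. Define the missing values $f(w,\varphi)$ by recursion on the length of $\varphi$. This is possible because $[\varphi]$ depends only on the values of $f$ at shorter formulas.

If $[\varphi]\cap N=\varnothing$, select $\{o\}$. Otherwise select $[\varphi]\cap R_i(w)$, where $R_i(w)$ is the smallest of the sets $R_j(w)$ that meet $[\varphi]$. All three constraints hold. If (ne) is omitted, select $\varnothing$ instead. ∎

### 3.2 Validities of $\mathbf{SCP1}[A]$

**Proposition 3.5.** *For all $i,j\in A$, the following is valid:*
$$\text{(NEST)}\qquad\Diamond_i\alpha\wedge\Diamond_j\beta\to\Diamond_j\alpha\vee\Diamond_i\beta.$$

*Proof.* Suppose $w\Vdash\Diamond_i\alpha\wedge\Diamond_j\beta$. By (ne), there is $v\in f(w,\alpha\vee\beta)$. By (soc), $v\in R_i(w)\cap R_j(w)$, so $v$ is normal. By (id), $v$ satisfies $\alpha$ or $\beta$. ∎

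### 3.3 Axiomatic system

The system contains classical logic with modus ponens. For each $i$, it contains the normal modal logic named by the type of $i$, including necessitation. Its remaining axioms are
$$
\begin{array}{llll}
\text{(MODAL)}&\Box_L\varphi\to\Box_i\varphi&\text{(SOC)}&\Diamond_i\varphi\wedge\Box_i\psi\to(\varphi>\psi)\\
\text{(ID)}&\varphi>\varphi&\text{(NE)}&\Diamond_L\varphi\to\neg(\varphi>\neg\varphi)
\end{array}
$$
and its remaining rule is
$$\frac{\psi_1\wedge\dots\wedge\psi_n\to\psi}{\Diamond_L\varphi\wedge(\varphi>\psi_1)\wedge\dots\wedge(\varphi>\psi_n)\to(\varphi>\psi)}\ \text{(SIC)}.$$

### 3.4 Soundness and completeness

We adapt the canonical model of [8]. The additional fact we need is that its frame is nested.

**Theorem 3.6.** *A set of formulas is consistent iff it is satisfiable, iff it is satisfiable in a nested model.*

*Proof.* For soundness, (SOC) and (ID) follow from (soc) and (id). A logically possible antecedent selects a non-empty set of normal worlds satisfying it, which gives (NE) and (SIC). The modal part is standard.

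Now extend a consistent set to a maximal consistent set (MCS) $w_0$. Put $wR_iv$ iff $\{\gamma\mid\Box_i\gamma\in w\}\subseteq v$, and let $N$ be the $R_L$-class of $w_0$. By (MODAL), $N$ is closed under every $R_i$. The usual canonicity arguments show that it is a frame.

Add an anti-logical world $o_\Delta$ for each $\Delta\subseteq\mathscr L$, verifying exactly $\Delta$. On $N$, define $V$ by membership. Put $w^\varphi=\{\psi\mid(\varphi>\psi)\in w\}$ and
$$f(w,\varphi)=\begin{cases}\{v\in N\mid w^\varphi\subseteq v\}&\text{if }\Diamond_L\varphi\in w,\\ \{o_{w^\varphi}\}&\text{otherwise.}\end{cases}$$

Truth at an MCS coincides with membership, by induction. The only case that is neither standard nor immediate has $(\varphi>\psi)\notin w$ and $\Diamond_L\varphi\in w$. By (SIC), $w^\varphi\cup\{\neg\psi\}$ extends to an MCS $v$. By (SOC) for $L$, we have $wR_Lv$. Hence $v\in f(w,\varphi)$, and $v$ refutes $\psi$.

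(id): By (ID), $\varphi\in w^\varphi$.

(soc): If $\Diamond_i\varphi\in w$, then $\Diamond_L\varphi\in w$, and (SOC) gives $\{\gamma\mid\Box_i\gamma\in w\}\subseteq w^\varphi$.

(ne): If $\Diamond_L\varphi\in w$, then $w\nVdash\varphi>\neg\varphi$ by (NE), so some world is selected. The other case is immediate.

Finally, suppose $v\in R_i(w)\setminus R_j(w)$ and $v'\in R_j(w)\setminus R_i(w)$. There are $\alpha\in v$ and $\beta\in v'$ with $\Diamond_j\alpha\notin w$ and $\Diamond_i\beta\notin w$. This contradicts (NEST), so the frame is nested. ∎

**Remark 3.7.** If $w_0$ is the theory of a normal world in a finite model, then the canonical set $N$ is finite. Indeed, each $v\in N$ is the theory of a normal world of that model. Otherwise some conjunction $\gamma\in v$ would fail at all those worlds, giving $\Box_L\neg\gamma\in w_0$.

### 3.5 Undecidability

In this subsection, $A$ contains three strata $0,1,2$ of type S4, indexed modulo 3, and a stratum $B$ of type KTB.

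Let $G$ be $\mathbb Z^2$ or a torus $(\mathbb Z/n\mathbb Z)^2$ with $3\mid n$. Put $e_1=(1,0)$, $e_2=(0,1)$ and $d=e_1+e_2$. The *colour* of $g\in G$ is its residue in $(\mathbb Z/3\mathbb Z)^2$. For a point or colour $g$, let $|g|$ be the sum of its coordinates modulo 3.

A *domino system* $\mathcal D$ is a finite non-empty set $T$ with relations $H_1,H_2\subseteq T^2$. It *tiles* $Z\subseteq G$ if some $\tau:Z\to T$ satisfies $(\tau(g),\tau(g+e_k))\in H_k$ whenever $g,g+e_k\in Z$. We use two classical theorems.

- It is undecidable whether a domino system tiles $\mathbb Z^2$ [1].
- No decidable set contains every system that tiles some torus and omits every system that does not tile $\mathbb Z^2$ [5].

The plan is to compose edges in a transitive stratum, reverse the result through $R_B$, and pass it to the next transitive stratum. This needs inclusions both into and out of $R_B$. Our formulas force an inclusion by exhibiting a witness that it is strict. We therefore split each grid point into two worlds, one for each inclusion.

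**Definition 3.8** (Grid Frame). Let $S=\{0,\pm e_1,\pm e_2,\pm d,\pm2d\}$. For $g\in G$ with $|g|=t$, put
$$P_{t-1}(g)=\{g\},\qquad P_{t+1}(g)=\{g,g+d\},\qquad P_t(g)=g+S.$$
The structure $\mathfrak F_G$ has worlds $g^+$ and $g^-$ for $g\in G$. For $j\in\{0,1,2\}$ and any signs $\epsilon,\delta$, let $g^\epsilon R_jh^\delta$ iff $h\in P_j(g)$. Let
$$
\begin{array}{ll}
g^+R_Bh^+&\text{always},\\
g^+R_Bh^-\text{ and }h^-R_Bg^+&\text{iff }h-g\in S,\\
g^-R_Bh^-&\text{iff }h-g\in\{0,\pm d\}.
\end{array}
$$
Every other stratum is interpreted by the universal relation.

**Lemma 3.9.** *$\mathfrak F_G$ is a nested frame.*

*Proof.* All relations are reflexive, and $R_B$ is symmetric. For transitivity, we show that $h\in P_j(g)$ implies $P_j(h)\subseteq P_j(g)$. We may assume $h\ne g$, which leaves two cases.

Case $|g|=j-1$: Then $h=g+d$ and $|h|=j+1$, so $P_j(h)=\{h\}$.

Case $|g|=j$: Write $h=g+s$. If $s\in\{e_1,e_2,-d,2d\}$, then $|h|=j+1$ and $P_j(h)=\{h\}$. If $s\in\{-e_2,-e_1,-2d,d\}$, then $|h|=j-1$ and $P_j(h)=\{h,h+d\}$. Here $s+d\in\{e_1,e_2,-d,2d\}\subseteq S$, as required.

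Finally, let $t=|g|$. Since $S=-S$, the definitions give
$$
\begin{aligned}
&R_{t-1}(g^-)\subseteq R_{t+1}(g^-)\subseteq R_B(g^-)\subseteq R_t(g^-),\\
&R_{t-1}(g^+)\subseteq R_{t+1}(g^+)\subseteq R_t(g^+)\subseteq R_B(g^+).
\end{aligned}
$$
The remaining strata lie above all four. ∎

**Definition 3.10** (Tiling Formula). Take atoms $c_u^+,c_u^-$ for each colour $u$, and $q_\tau$ for each $\tau\in T$. Put
$$\mathrm{In}(i,j,\theta):=\Box_i\neg\theta\wedge\Diamond_j\theta.$$
Let $\Theta$ be the conjunction of the following, for all colours $u$ with $t=|u|$, all $\tau\in T$ and $k\in\{1,2\}$:

- **(G1)** exactly one of the tile atoms is true;
- **(G2)** $c_u^+\to\Diamond_{t-1}c_u^-\wedge\Diamond_{t+1}c^+_{u+d}$;
- **(G3)** $c_u^+\to\mathrm{In}(t-1,t,c^+_{u+e_1})\wedge\mathrm{In}(t,B,c^+_{u+e_1-e_2})$;
- **(G4)** $c_u^-\to\mathrm{In}(B,t,c^-_{u+e_1})\wedge\Diamond_Bc^+_{u-e_2}$;
- **(G5)** $c_u^+\wedge q_\tau\to\Box_{t-1}q_\tau\wedge\Box_B\big(c^-_{u+e_k}\to\bigvee_{(\tau,\tau')\in H_k}q_{\tau'}\big)$.

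Let $\varphi_{\mathcal D}:=c^+_{(0,0)}\wedge\Box_L\Theta$. This formula contains no conditional.

**Lemma 3.11.** *If $\mathcal D$ tiles $G$, then $\varphi_{\mathcal D}$ is satisfiable in a model on $\mathfrak F_G$. The model is finite if $G$ is.*

*Proof.* Make $c_u^\epsilon$ true exactly at the worlds $g^\epsilon$ with $g$ of colour $u$. Give both $g^+$ and $g^-$ the tile of $g$. Then (G1) holds. Let $g$ have colour $u$.

(G2): The witnesses are $g^-$ and $(g+d)^+$.

(G3): The witnesses are $(g+e_1)^+$ and $(g+e_1-e_2)^+$. The boxes hold because $R_{t-1}(g^+)=\{g^+,g^-\}$, and because no member of $S$ is congruent to $e_1-e_2$ modulo 3.

(G4): The witnesses are $(g+e_1)^-$ and $(g-e_2)^+$. The box holds because $e_1$ is not congruent to $0$ or $\pm d$.

(G5): The worlds $g^+$ and $g^-$ have the same tile, and $e_k$ is the only member of $S$ congruent to $e_k$.

Thus $\varphi_{\mathcal D}$ holds at $(0,0)^+$. Lemmas 3.9 and 3.4 supply the selection function. ∎

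**Lemma 3.12.** *If $\varphi_{\mathcal D}$ is satisfiable, then $\mathcal D$ tiles $\mathbb Z^2$.*

*Proof.* By Theorem 3.6, we may work in a nested model. There, $w\Vdash\mathrm{In}(i,j,\theta)$ excludes $j\le_wi$ and so implies $i\le_wj$. For $t=|u|$, (G3) and (G4) therefore give
$$w\Vdash c_u^+\ \Rightarrow\ t-1\le_wt\le_wB,\qquad\qquad w\Vdash c_u^-\ \Rightarrow\ B\le_wt.\tag{1}$$

A *cell* $x$ consists of a colour $u$ and normal worlds $x^+\Vdash c_u^+$ and $x^-\Vdash c_u^-$ with $x^+R_{|u|-1}x^-$. By (G2), every normal world satisfying $c_u^+$ can be completed to a cell of colour $u$. By (1), also $x^+R_{|u|}x^-$. By (G1) and (G5), the two worlds carry the same tile $\tau(x)$.

Let $x$ have colour $u$. A *successor* of $x$ is a cell $x'$ of colour $u+d$ with $x^+R_{|u|+1}x'^+$. Successors exist by (G2). Write $x\rightsquigarrow y$ if $y$ has colour $u+e_k$ for some $k$ and $x^+R_By^-$. In that case $(\tau(x),\tau(y))\in H_k$, by (G5).

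*Claim 1. If $x\rightsquigarrow y$ and $x'$ is a successor of $x$, then $y\rightsquigarrow x'$.*

Let $t=|u|+1$, the coordinate sum of the colour of $y$. Symmetry gives $y^-R_Bx^+$, so $y^-R_tx^+$ by (1). Since $|u+d|-1=t$, we obtain
$$y^+\ R_t\ y^-\ R_t\ x^+\ R_t\ x'^+\ R_t\ x'^-.$$
Transitivity gives $y^+R_tx'^-$, and (1) gives $y^+R_Bx'^-$. The colour of $x'$ is that of $y$ plus $e_{3-k}$, so the claim follows.

*Claim 2. There are cells $y$ and $z$, of colours $u+e_1$ and $u+e_1-e_2$, with $x\rightsquigarrow y$ and $z\rightsquigarrow y$.*

Let $t=|u|$. By (G3), some $y^+\in R_t(x^+)$ satisfies $c^+_{u+e_1}$. Complete it to a cell $y$, so that $y^+R_ty^-$. Transitivity and (1) give $x^+R_By^-$. By (G4), some $z^+\in R_B(y^-)$ satisfies $c^+_{u+e_1-e_2}$. Complete it to a cell $z$ and use symmetry.

Now let $Z=\{(a,b)\in\mathbb Z^2\mid a+b\ge0,\ a-b\ge0\}$. Start from a cell of colour $(0,0)$. Applying Claim 2 repeatedly, assign a cell $x_g$, with the colour of $g$, to each point $g$ of the staircase
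$$(0,0),\ (1,0),\ (1,-1),\ (2,-1),\ (2,-2),\ \dots$$
Each point of $Z$ is uniquely a staircase point plus $md$ with $m\ge0$. Extend the assignment by choosing $x_{g+d}$ to be a successor of $x_g$.

We show that $x_g\rightsquigarrow x_h$ whenever $g=(a,b)$ and $h=g+e_k$ are in $Z$, by induction on $a+b$. If $a+b=0$, both points are on the staircase and Claim 2 applies. Otherwise $h-d\in Z$ and $g=(h-d)+e_{3-k}$. The induction hypothesis gives $x_{h-d}\rightsquigarrow x_g$, and Claim 1 gives $x_g\rightsquigarrow x_h$.

Hence $g\mapsto\tau(x_g)$ tiles $Z$. Since $Z$ contains arbitrarily large squares, König's lemma yields a tiling of $\mathbb Z^2$. ∎

**Theorem 3.13.** *Suppose $A$ has at least three strata of type S4 and at least one of type KTB. Then $\mathbf{SCP1}[A]$ is undecidable and lacks the finite model property. Validity in its finite models is also undecidable. All three statements hold already for formulas without conditionals.*

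*Proof.* By Lemmas 3.11 and 3.12, $\varphi_{\mathcal D}$ is satisfiable iff $\mathcal D$ tiles $\mathbb Z^2$. This gives undecidability. The same lemmas show that $\{\mathcal D\mid\varphi_{\mathcal D}\text{ has a finite model}\}$ separates the two classes of [5], so this set is undecidable too.

Suppose every satisfiable $\varphi_{\mathcal D}$ had a finite model. By Remark 3.7, it would be satisfiable on a finite nested frame. With Lemma 3.4, this would make the satisfiable $\varphi_{\mathcal D}$ recursively enumerable. The unsatisfiable ones are recursively enumerable by Theorem 3.6, contradicting undecidability. ∎

**Corollary 3.14.** *Let $A$ be as in Theorem 3.13. Let $\mathsf K$ be a class of models in which every nested frame occurs with every valuation of the atoms on it. Then validity in $\mathsf K$ is undecidable.*

*Proof.* The truth of $\varphi_{\mathcal D}$ at a normal world depends only on the frame and the atoms. Both Lemma 3.11 (apart from its finiteness clause) and Lemma 3.12 therefore apply to $\mathsf K$. ∎

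For example, on a nested frame each $w$ admits a well-ordering of $N$ that begins with $w$ and has every $R_i(w)$ as an initial segment. Let $f(w,\varphi)$ select the first $\varphi$-world whenever there is one. Such models obey centering, uniqueness and replacement of equivalents for logically possible antecedents. Imposing these constraints therefore does not restore decidability.

## 4 Decidable Systems

Fix a formula $\varphi$ that is true at a normal world $w_0$ of a model $\mathfrak M$. Let $\Sigma$ be its set of subformulas. The *label* $\lambda(x)$ of a world is the set of members of $\Sigma$ true at $x$. For a function $\mu$ on worlds, $\mu[Y]$ denotes the image of $Y$.

**Lemma 4.1** (Transfer). *Let $(X,(R'_i))$ be a finite frame with $X\subseteq N$. Suppose that for every $x\in X$:*

- **(C1)** *$\lambda[R'_i(x)]\subseteq\lambda[R_i(x)]$ for all $i$;*
- **(C2)** *for each $y\in N$ there is $y^x\in X$ with $\lambda(y^x)=\lambda(y)$ such that, for all $i$, $xR_iy$ implies $xR'_iy^x$.*

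*Then this frame carries a finite $\Sigma$-model in which each $x\in X$ has label $\lambda(x)$. The same holds with (ne) omitted throughout.*

*Proof.* Add an anti-logical world $o_\Delta$ with label $\Delta$ for each $\Delta\subseteq\Sigma$. For anti-logical $y$, put $y^x=o_{\lambda(y)}$. Define the valuation by the labels, and put
$$f'(x,\alpha)=\{y^x\mid y\in f(x,\alpha)\}.$$
Then $\lambda[R'_i(x)]=\lambda[R_i(x)]$ and $\lambda[f'(x,\alpha)]=\lambda[f(x,\alpha)]$. By induction on formulas in $\Sigma$, truth agrees with the labels. Hence (id) and (ne) transfer.

If $R'_i(x)$ contains an $\alpha$-world, so does $R_i(x)$. Then $f(x,\alpha)\subseteq R_i(x)$, and (C2) gives $f'(x,\alpha)\subseteq R'_i(x)$. This proves (soc). ∎

### 4.1 Empty selections and fixed hierarchies

**Theorem 4.2.** *Let $A$ be any signature, enumerated as $1,\dots,k$. The logic of each of the following classes has the finite model property and is decidable:*

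1. *the models defined without (ne);*
2. *the models, with (ne), in which $R_1\subseteq\dots\subseteq R_k$.*

*Proof.* Let $\mathfrak M$ belong to the class in question. Put $\lambda_{k+1}=\lambda$ and, for normal $x$,
$$\lambda_i(x)=\big(\lambda_{i+1}(x),\ \lambda_{i+1}[R_i(x)]\big).$$
Let $X\ni w_0$ contain one world for each value of $\lambda_1$. Its size has a computable bound.

Call $(x,y)\in X^2$ an *$i$-pair* if some $(x_0,y_0)\in R_i$ has the same two $\lambda_i$-values. Let $R'_i$ be the set of $i$-pairs, transitively closed if $i$ has type S4 or S5. This defines a frame. Taking $y^x$ to be the representative of $y$ gives (C2).

An $i$-pair satisfies $\lambda_{i+1}(y)\in\lambda_{i+1}[R_i(x)]$. If $R_i$ is transitive, it also satisfies $\lambda_{i+1}[R_i(y)]\subseteq\lambda_{i+1}[R_i(x)]$. Hence in every case
$$xR'_iy\ \Rightarrow\ \lambda_{i+1}(y)\in\lambda_{i+1}[R_i(x)].$$
This gives (C1). If $R_i\subseteq R_{i+1}$, it also shows that every pair in $R'_i$ is an $(i+1)$-pair, so $R'_i\subseteq R'_{i+1}$.

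Lemmas 4.1 and 3.4 now give a finite model in the same class. The size bound reduces satisfiability to a finite search through $\Sigma$-models. ∎

### 4.2 Selection of worlds

We return to the full semantics, where the order of the strata may vary. By Theorem 3.6, assume that $\mathfrak M$ is nested.

Regard $\mathfrak M$ as a first-order structure with predicates for $N$, each $R_i$, each $V(\psi)$ and each $f(\cdot,\psi)$. Every truth set is first-order definable, and nestedness and all instances of the constraints are first-order sentences. Passing to an elementary extension, we may thus assume that $\mathfrak M$ is $\omega$-saturated.

Let $A_4$ and $A_5$ be the sets of strata of types S4 and S5. The *profile* of $x\in N$ is
$$\kappa(x)=\big(\lambda(x),\ \le_x,\ (\lambda[R_i(x)])_{i\in A}\big).$$
The set $K$ of profiles is finite. For a word $\sigma=i_1\dots i_n\in A_4^*$, let $R_\sigma(x)$ be the set of worlds reached from $x$ by successive steps along $R_{i_1},\dots,R_{i_n}$. The empty word reaches only $x$. Put
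$$E(x)=\{(\sigma,c)\in A_4^*\times K\mid c\notin\kappa[R_\sigma(x)]\}.$$
By reflexivity, $E(x)$ is closed under deleting letters from $\sigma$. The empty word shows that $E(y)\subseteq E(y')$ implies $\kappa(y)=\kappa(y')$.

A *block* is an equivalence class of some $R_j$ with $j\in A_5$. In particular, $N$ is a block. By nestedness, two blocks that meet are comparable by inclusion. Call $y'$ a *substitute for $y$ at $x$* if $E(y)\subseteq E(y')$ and $y'$ lies in every block containing both $x$ and $y$.

**Lemma 4.3.** *Each block $C$ has a finite subset $X_C$ such that every $y\in C$ satisfies $E(y)\subseteq E(y')$ for some $y'\in X_C$.*

*Proof.* Higman's lemma [6] states that finite sequences over a well-quasi-order (wqo) form a wqo under embedding. Hence $Q=A_4^*\times K$ is a wqo, using the subword order on words and equality on profiles.

Let $\mathcal F$ consist of the finite subsets of the sets $E(y)$ with $y\in C$. Put $F\sqsubseteq F'$ if every member of $F$ lies below some member of $F'$. By Higman's lemma again, $\mathcal F$ is a wqo.

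Every wqo is a finite union of directed sets. Otherwise, since its downsets satisfy the descending chain condition, there would be a minimal downset that is not such a union. It would contain elements $a,b$ with no common upper bound in it. It would then be the union of two smaller downsets, obtained by removing everything above $a$ and everything above $b$, respectively. This contradicts minimality.

Write $\mathcal F=\mathcal J_1\cup\dots\cup\mathcal J_r$ with each $\mathcal J_l$ directed. Every finite subset of $\bigcup\mathcal J_l$ is $\sqsubseteq$ some member of $\mathcal J_l$, so it is contained in $E(y)$ for some $y\in C$. Each condition "$(\sigma,c)\in E(y)$" is first-order, and $C$ is definable from one parameter. Saturation therefore gives $y_l\in C$ with $\bigcup\mathcal J_l\subseteq E(y_l)$.

Let $X_C=\{y_1,\dots,y_r\}$. If some $y\in C$ violated the lemma, we could choose $a_l\in E(y)\setminus E(y_l)$ for every $l$. But $\{a_1,\dots,a_r\}$ belongs to some $\mathcal J_l$, so $a_l\in E(y_l)$, a contradiction. ∎

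**Lemma 4.4.** *There is a finite $X\subseteq N$ containing $w_0$ such that, for all $x\in X$ and $y\in N$, $X$ contains a substitute for $y$ at $x$.*

*Proof.* Put $X_0=\{w_0\}$. Obtain $X_{n+1}$ from $X_n$ by adding $X_C$ for each block $C$ meeting $X_n$. A world lies in at most $|A|$ blocks, so each $X_n$ is finite.

Say that a block has *rank* $n$ if it meets $X_n$ but no earlier set. A block $C$ of rank $n+1$ meets $X_{C'}$ for some block $C'$ of rank $n$. The two blocks are comparable. Since $C'$ meets $X_n$ and $C$ does not, $C\subsetneq C'$.

Thus a block of rank $n$ begins a strictly increasing chain of $n+1$ blocks, and so $n<|A|$. It follows that $X=X_{|A|}$ contains $X_C$ for every block $C$ meeting $X$. Given $x\in X$ and $y\in N$, apply Lemma 4.3 to the smallest block containing both. ∎

### 4.3 Decidability

It remains to make the substitutes accessible while preserving the frame conditions.

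**Lemma 4.5.** *Suppose $A$ has no stratum of type KTB, or none of type S4. Then there is a nested frame $(N,(R_i^+))$ such that:*

- **(a)** *$\lambda[R_i^+(x)]\subseteq\lambda[R_i(x)]$;*
- **(b)** *if $xR_iy$ and $y'$ is a substitute for $y$ at $x$, then $xR_i^+y'$.*

*Proof.* Every world is a substitute for itself. Hence (b) will imply $R_i\subseteq R_i^+$, and in particular reflexivity.

**No stratum of type KTB.** For $j\in A_4$, write $x\trianglelefteq_jy$ if every pair of the form $(j\sigma,c)$ in $E(x)$ belongs to $E(y)$. This relation is transitive. It contains $R_j$, because $R_j$ is transitive. We need two further facts, for $i,j\in A_4$:
$$x\trianglelefteq_iy\ \Rightarrow\ \kappa(y)\in\kappa[R_i(x)],\tag{2}$$
$$x\trianglelefteq_iy\text{ and }i\le_xj\ \Rightarrow\ x\trianglelefteq_jy.\tag{3}$$

If (2) failed, $(i,\kappa(y))$ would belong to $E(x)$ and hence to $E(y)$, contradicting reflexivity. For (3), let $(j\sigma,c)\in E(x)$. Since
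$$R_{ij\sigma}(x)\subseteq R_{jj\sigma}(x)=R_{j\sigma}(x),$$
the pair $(ij\sigma,c)$ belongs to $E(x)$ and hence to $E(y)$. Deleting $i$ gives $(j\sigma,c)\in E(y)$.

For any $i\in A$, define $xR_i^+y$ by three conditions:

- (i) $\kappa(y)\in\kappa[R_i(x)]$;
- (ii) $x\trianglelefteq_jy$ for every $j\in A_4$ with $i\le_xj$;
- (iii) $xR_jy$ for every $j\in A_5$ with $i\le_xj$.

Condition (i) gives (a). If $xR_iy$, all three conditions hold, and they persist when $y$ is replaced by a substitute at $x$. This gives (b).

If $i\le_xi'$, the conditions for $i$ imply those for $i'$, so the new relations are nested. For $i\in A_5$, condition (iii) gives $R_i^+=R_i$.

It remains to prove transitivity for $i\in A_4$. Suppose $xR_i^+yR_i^+z$. By (ii), $x\trianglelefteq_iz$, so (2) and (3) give (i) and (ii) for $(x,z)$. For (iii), let $j\in A_5$ and $i\le_xj$. By (i), there is $y_0\in R_i(x)$ with the profile of $y$. Then
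$$R_i(y_0)\subseteq R_i(x)\subseteq R_j(x)=R_j(y_0).$$
Thus $i\le_{y_0}j$, and equality of profiles gives $i\le_yj$. Applying (iii) twice yields $xR_jyR_jz$, so $xR_jz$.

**No stratum of type S4.** Let $xR_i^+y$ hold iff there is $(x_0,y_0)\in R_i$ such that $\kappa(x_0)=\kappa(x)$, $\kappa(y_0)=\kappa(y)$, and
$$x_0R_jy_0\ \Rightarrow\ xR_jy\qquad\text{for all }j\in A_5.$$
Property (a) holds because profiles record the sets $\lambda[R_i(x)]$. For (b), use $(x,y)$ as the witness for $(x,y')$.

Reversing witnesses shows that $R_i^+$ is symmetric whenever $R_i$ is. For $i\in A_5$, taking $j=i$ gives $R_i^+=R_i$. Finally, if $i\le_xi'$, then $i\le_{x_0}i'$, so a witness for $xR_i^+y$ is also a witness for $xR_{i'}^+y$. The frame is therefore nested. ∎

**Theorem 4.6.** *If $A$ has no stratum of type KTB, or none of type S4, then $\mathbf{SCP1}[A]$ has the finite model property and is decidable.*

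*Proof.* Restrict the frame of Lemma 4.5 to the set $X$ of Lemma 4.4. The result is a finite nested frame satisfying (C1) and (C2). Lemmas 4.1 and 3.4 give a finite model of $\varphi$.

A formula is therefore satisfiable iff it holds at a normal world of a finite $\Sigma$-model on a nested frame. This condition is recursively enumerable. Unsatisfiability is recursively enumerable by Theorem 3.6. ∎

Together with Theorem 3.13, this yields the classification by types.

**Corollary 4.7.** *Let $\mathcal T\subseteq\{\mathrm{KT},\mathrm{KTB},\mathrm{S4},\mathrm{S5}\}$. Every extension of $\mathbf{SCP1}$ by finitely many strata with types in $\mathcal T$ is decidable iff $\mathcal T$ does not contain both KTB and S4. The same holds for the finite model property.*

## 5 Application

**Case 1: Introspective Agents.** Add to $\mathbf{SCP1}$ finitely many S4 or S5 knowledge operators, each subject to (soc). The conditional makes the agents' knowledge comparable at each world. By Theorem 4.6, every invalid formula still has a finite countermodel.

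**Case 2: An Inexact Observer.** Take three S4 agents and add a KTB observer, also subject to (soc). By Theorem 3.13, the logic becomes undecidable. Without (ne) it is decidable, by Theorem 4.2. The constraint introduced against vacuous truth thus causes undecidability, even for formulas that mention no conditional.

**Case 3: Non-Transitive Metaphysical Possibility.** Salmon [13] rejects transitivity for metaphysical accessibility. Keep the three S4 agents, omit the observer, and vary the type of $M$. The logic is decidable when $M$ has type S5. It becomes undecidable when transitivity is dropped and symmetry is kept. It is decidable again when symmetry is dropped as well.

## 6 Conclusion

Among the four types considered, the decidability and finite model theorems for $\mathbf{SCP1}$ extend to arbitrarily many strata exactly when KTB and S4 are not both allowed. Four additional strata suffice to defeat both theorems. The failure depends on non-emptiness and on a variable order of the strata, since removing either restores them.

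Two questions remain. We have not settled the signatures with a KTB stratum and one or two S4 strata. Also, the proof of Theorem 4.6 gives no explicit bound on model size, and we do not know whether the systems it covers are all decidable in elementary time.
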